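# How many linear statistics are needed to estimate a linear functional over a union of convex sets?

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear functional of a Gaussian mean is estimated under probabilistic error, at a fixed level, over a union of $k$ closed convex sets with a common point. The estimator of Cai and Low is a function of $k^2$ linear statistics and is minimax within a factor of order $\sqrt{\log k}$. We study the best factor that can be guaranteed, uniformly in the dimension, by a function of $N$ linear statistics chosen in advance. This factor is infinite when $N<k^2$. For $N=k^m$ with $2\le m\le\exp\{(\log k)^{1/6}\}$ it has exact order $\sqrt{\log k/\log m}$. Polynomially many statistics therefore do not improve its order. For every $N$ it is at least of order $(\log k)^{1/4}$.

## 1. Introduction

Linear estimators are the basic tool for estimating a linear functional from Gaussian data. Over a convex parameter space a single affine estimator is minimax up to a constant. See Ibragimov and Khasminskii [9], Donoho and Liu [4] and Donoho [3]. Cai and Low [1] showed that affine estimators can fail badly over a union of only two convex sets.

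The usual remedy is to combine several linear estimators nonlinearly, as in the method of Lepski [14]. For $k$ convex sets, Cai and Low [1,2] use one affine estimator for each ordered pair of sets. The estimator of Juditsky and Nemirovski [11] has the same form in the Gaussian case. Under probabilistic error, the theorems of [2] show that these $k^2$ statistics give an estimator within a factor of order $\sqrt{\log k}$ of minimax.

The nearly black object in [2] shows that this factor cannot be removed from a bound stated in terms of the modulus of continuity. In that example, however, the estimator is rate optimal, and it is the modulus that is too small. This leaves three questions. Would fewer statistics suffice? Could a better choice or combination of them always be minimax up to a constant? If not, would more statistics help?

We answer these questions for sets with a common point, allowing arbitrary linear statistics and arbitrary ways of combining them. The number $k^2$ cannot be reduced even by one. The factor $\sqrt{\log k}$ can be improved, but only with superpolynomially many statistics, and we find the exact order of the tradeoff over a wide range. No number of statistics depending only on $k$ gives a constant factor.

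Section 2 formulates the problem and gives the threshold $k^2$. Section 3 contains the main theorem. The examples behind the lower bounds are in Section 4, and the proofs are in Section 5.

## 2. Estimators based on linear statistics

We observe $Y=f+n^{-1/2}Z$, where $Z$ is standard normal in $\mathbb R^d$, and estimate a linear functional $Tf$. We call $n$ the precision, and by rescaling take $n=1$. Fix $0<\alpha<1/2$ and put $\gamma=1/2-\alpha$. Positive constants $c,C$ depend only on $\alpha$. Estimators may be randomized. Define
$$
r(\hat T,G)=\inf\Big\{\delta:\sup_{f\in G}P_f(|\hat T-Tf|\ge\delta)\le\alpha\Big\},\qquad r(G)=\inf_{\hat T}r(\hat T,G).
$$

An estimator *uses $N$ linear statistics* if it depends on $Y$ only through $\Pi Y$, for a fixed orthogonal projection $\Pi$ of rank at most $N$. The projection may depend on $G$, $T$ and $\alpha$. Let $r_N(G)$ be the infimum of $r(\hat T,G)$ over such estimators, and set
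$$
\mu(k,N)=\sup\frac{r_N(G)}{r(G)}.
$$
The supremum is over all $d$, all unions $G=F_1\cup\dots\cup F_k$ of closed convex subsets of $\mathbb R^d$ with a common point, and all $T$ nonconstant on $G$. Sets may be repeated. Clearly $\mu\ge1$.

Let $\omega(\epsilon,G)=\sup\{|Tf-Tg|:f,g\in G,\ \|f-g\|\le\epsilon\}$, and let $z_\alpha$ be the upper normal $\alpha$-quantile. Theorems 1 and 2 of [2] give
$$
\tfrac12\,\omega(2z_\alpha,G)\le r(G)\le r_{k^2}(G)\le\tfrac{13}2\,\omega(z_{\alpha/2k},G).\tag{1}
$$
Since $\omega(D\epsilon,G)\le D\,\omega(\epsilon,G)$ for $D\ge1$, it follows that
$$
\mu(k,k^2)\le C\sqrt{\log k},\qquad k\ge2.\tag{2}
$$
No statistic can be spared.

**Theorem 1.** *Let $k\ge2$. Then $\mu(k,N)<\infty$ if and only if $N\ge k^2$.*

## 3. The effect of additional statistics

### 3.1. Choice of the statistics

The statistics in [2] compare two sets at a time. To improve on (2) we compare $2M$ sets at a time. For $v=(v_1,\dots,v_M)\in(\mathbb R^d)^M$ put
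$$
\Psi(v)=\frac1{M^2}\sum_{a,b}\cosh\langle v_a,v_b\rangle-1,\qquad\epsilon=\gamma^4/8.
$$
Let $\mathcal K$ consist of the configurations $(f_1,\dots,f_M,g_1,\dots,g_M)$ for which some $z\in\mathbb R^d$ satisfies
$$
\Psi(f_1-z,\dots,f_M-z)<\epsilon,\qquad\Psi(g_1-z,\dots,g_M-z)<\epsilon.
$$
For $\mathbf i,\mathbf j\in\{1,\dots,k\}^M$, let $\mathcal C_{\mathbf i,\mathbf j}$ consist of the configurations with
$$
f_a\in F_{i_a},\qquad g_b\in F_{j_b},\qquad Tg_b-Tf_a\ge3r(G)\quad\text{for all }a,b.
$$

**Lemma 1.** *The set $\mathcal K$ is open, convex and disjoint from each $\mathcal C_{\mathbf i,\mathbf j}$.*

Each nonempty $\mathcal C_{\mathbf i,\mathbf j}$ is convex, so it lies in a closed half-space that misses $\mathcal K$. The normal to this half-space consists of $2M$ vectors in $\mathbb R^d$.

Also, by [3,4] and (1), there are affine estimators $\hat T_i$ with
$$
\sup_{f\in F_i}E_f(\hat T_i-Tf)^2\le\tfrac14\omega^2(2,F_i)\le C\,r(G)^2.\tag{3}
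$$
Let $\Pi$ project onto the span of all the vectors in these normals and the coefficient vectors of the $\hat T_i$. Its rank is at most $2Mk^{2M}+k\le k^{4M}$. Applying $\Pi$ to each member of a configuration preserves membership in the half-spaces. Hence
$$
\Pi\mathcal C_{\mathbf i,\mathbf j}\cap\mathcal K=\emptyset\quad\text{for all }\mathbf i,\mathbf j.\tag{4}
$$

### 3.2. The tradeoff

These statistics give the upper bound in our main result.

**Theorem 2.** *Let $k\ge2$ and $N\ge k^2$, and put $m=\log N/\log k$. Then*
$$
c\left\{\sqrt{\frac{\log k}{\log m}}+(\log k)^{1/4}\right\}\le\mu(k,N)\le C\left\{\sqrt{\frac{\log k}{\log m}}+(\log k)^{5/12}\right\}.
$$

**Corollary 1.** *If $2\le m\le\exp\{(\log k)^{1/6}\}$, then $\mu(k,N)\asymp\sqrt{\log k/\log m}$, with constants depending only on $\alpha$.*

Thus the worst-case guarantee of the Cai–Low estimator has the best possible order among estimators that use polynomially many linear statistics. Reducing the factor to $\sqrt{\log k}/K$ requires at least $k^{\exp(cK^2)}$ statistics.

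**Remark.** An estimator that adapts over the unions $F_1\cup\dots\cup F_j$, $j\le k$, must perform well over $G$. The lower bounds therefore apply to adaptation as well. The upper bound is proved only for the minimax problem, and it is an existence result. We do not determine the order of $\lim_{N\to\infty}\mu(k,N)$, which Theorem 2 places between $(\log k)^{1/4}$ and $(\log k)^{5/12}$.

## 4. Examples

### 4.1. Saddle points

Let $f=(x,\eta t)$, where $x$ is a $k\times k$ matrix, $t\in\mathbb R$ and $\eta>0$ is small. Put $Tf=t$ and
$$
F_i=\{(x,\eta t):x_{il}\le t\le x_{li}\text{ for all }l\}.\tag{5}
$$
On $F_i$ the matrix has a saddle point at $(i,i)$ with value $t$. This example gives Theorem 1.

### 4.2. A nearly black object with side information

Here an initial block of data indicates which other coordinates are useful. There are too many candidates for a projection to retain all of them.

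Let $k$ be large and $2\le m\le k^{1/4}$. Choose a prime $p\ge\sqrt k/3$ with $p^2+1\le k$, and put $\ell=\lceil4m\rceil\le p$. Let $\mathcal P$ be the set of polynomials of degree less than $\ell$ over $\mathbb F_p$. The graph $S_b\subset\mathbb F_p^2$ of $b\in\mathcal P$ has $p$ points, and two distinct graphs share fewer than $\ell$ points. This is the design used by Nisan and Wigderson [16].

Set
$$
\lambda=\sqrt{2\log(4|\mathcal P|/\alpha)},\qquad\Gamma=2\lambda|\mathcal P|.
$$
In $\mathbb R^{\mathcal P}\times\mathbb R^{\mathcal P}\times\mathbb R^{p^2}$ define the subspaces $F_0=\{(\Gamma x,0,0):x\in\mathbb R^{\mathcal P}\}$ and
$$
F_i=\Big\{\Big(\Gamma x,\ x,\ \big(\textstyle\sum_bx_b\big)e_i\Big):x_b=0\text{ unless }i\in S_b\Big\},\qquad i\in\mathbb F_p^2.
$$
Let $G$ be their union, and let $T$ be the sum of the coordinates in the third block.

**Theorem 3.** *If $k\ge k_0(\alpha)$ and $N=k^m$ with $2\le m\le k^{1/4}$, this union of at most $k$ subspaces satisfies*
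$$
r(G)\le C\sqrt{\log m},\qquad r_N(G)\ge c\sqrt{\log k}.
$$

### 4.3. An alternating chain

The last example handles arbitrarily large $N$ with a fixed number of sets. Fix an integer $w\ge\max(200,\,4/\gamma,\,30/\sqrt\alpha)$ and an integer $\rho\ge1$. For $l\ge0$ put
$$
w_l=2^lw,\qquad D_l=w_l^{10}\rho^4,\qquad a_l=\frac1{\rho w_l^2}.
$$
Let $\nu_l$ be the law of $\rho a_l\xi+Z$, where $\xi$ is uniform on $\{\pm1\}^{D_l}$. We write TV for total variation distance.

Consecutive blocks can be linked so that their normalized energies nearly agree, although the blocks look independent in noise.

**Lemma 2.** *For each $l$ there is a random vector $(\xi,\xi')$ in $\{\pm1\}^{D_l}\times\{\pm1\}^{D_{l+1}}$ with the following properties, where $K_l$ is the convex hull of its support.*

*(a) Every $(x,x')\in K_l$ satisfies $\big|\,\|x\|^2/D_l-\|x'\|^2/D_{l+1}\big|\le4/w_l$.*

*(b) The law of $(\rho a_l\xi,\rho a_{l+1}\xi')+Z$ is within $1/w_l$ of $\nu_l\otimes\nu_{l+1}$ in TV.*

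For even $h\ge2$ define the following polytopes of vectors $x=(x_0,\dots,x_h)$, with $x_l\in\mathbb R^{D_l}$:
$$
A_\sigma=\{\sigma\}\times K_1\times K_3\times\dots\times K_{h-1},\qquad\sigma\in\{\pm1\}^{D_0},
$$
$$
B=K_0\times K_2\times\dots\times K_{h-2}\times\{0\}.
$$
Put $\chi=1$ for each $A_\sigma$ and $\chi=0$ for $B$. As in the Eilenberg–Mazur swindle, an alternating sum can now be bracketed in two ways. On each polytope, Lemma 2(a) gives
$$
\Big|\sum_{l=0}^h(-1)^l\frac{\|x_l\|^2}{D_l}-\chi\Big|\le\frac8w.\tag{6}
$$
Associate with each polytope the closed convex cone of vectors
$$
f=\Big(wt,\ ta_0x_0,\dots,ta_hx_h,\ \frac{t\chi}{w\rho}\Big),\qquad t\ge0,\tag{7}
$$
where $x$ ranges over that polytope. Let $G$ be the union of these cones. Let $T$ be $w\rho$ times the last coordinate, so that $Tf=t\chi$.

**Theorem 4.** *Suppose $w_h^2\ge w\sqrt N$. This union of $2^{w^{10}\rho^4}+1$ cones satisfies*
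$$
r(G)\le2,\qquad r_N(G)\ge\rho/2.
$$
*The lower bound remains valid if each of the $N$ linear statistics is chosen after the preceding ones have been observed.*

The number of sets does not depend on $N$, and the dimension can be taken at most $CN^{5/2}\rho^4$.

## 5. Proofs

We use the standard testing bound. Suppose two priors on $G$ are supported on $\{T\le t\}$ and $\{T\ge t+\Delta\}$, and the resulting laws of the available data are within $\gamma$ in TV. Then every estimator based on those data satisfies
$$
r(\hat T,G)\ge\Delta/2.\tag{8}
$$
Otherwise, thresholding $\hat T$ would give a test with both errors at most $\alpha$, forcing TV $\ge1-2\alpha>\gamma$.

We also use $\mathrm{TV}(N(f,I),N(g,I))\le\|f-g\|$ and the second moment bound (see [10])
$$
\mathrm{TV}\Big(\frac1M\sum_aN(v_a,I),\,N(0,I)\Big)\le\frac12\Big(\frac1{M^2}\sum_{a,b}e^{\langle v_a,v_b\rangle}-1\Big)^{1/2}.\tag{9}
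$$

**Proof of Theorem 1.** Sufficiency is (2). For necessity take the sets (5). On their union $t=\min_i\max_jx_{ij}$. The estimator $\min_i\max_jY_{ij}$ therefore shows that $r(G)\le\sqrt{2\log(2k^2/\alpha)}$ for every $\eta$.

If $\Pi$ has rank less than $k^2$, there is a matrix $v\ne0$ with $\Pi(v,0)=0$. Multiply it by a scalar so that, for some $i,j$,
$$
v_{ij}=\max_{a,b}|v_{ab}|=s:=\gamma/\eta.
$$
Let $x_{lj}=s-v_{lj}$ for all $l$, and let the other entries of $x$ be zero.

All entries of $x$ are nonnegative and row $i$ vanishes, so $f=(x,0)\in F_i$. All entries of $x+v$ are at most $s$ and column $j$ equals $s$, so $g=(x+v,\eta s)\in F_j$. Since $\|\Pi(g-f)\|\le\gamma$, (8) gives $r_N(G)\ge\gamma/(2\eta)$. Let $\eta\to0$. ∎

**Proof of Lemma 1.** For even $p\ge2$ put $B_p(v,v')=(M^{-2}\sum_{a,b}\langle v_a,v_b'\rangle^p)^{1/p}$. Its $p$th power is the inner product of $M^{-1}\sum_av_a^{\otimes p}$ and $M^{-1}\sum_b(v_b')^{\otimes p}$. Writing $|v|_p=B_p(v,v)^{1/2}$, we get $B_p(v,v')\le|v|_p|v'|_p$ by Cauchy–Schwarz.

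Minkowski's inequality now gives $|v+v'|_p^2\le(|v|_p+|v'|_p)^2$, so $|\cdot|_p$ is a norm. Hence $\Psi(v)=\sum_{p\ge2\text{ even}}|v|_p^{2p}/p!$ is convex, and $\mathcal K$ is open and convex.

Since $e^y-1\le|y|+2(\cosh y-1)$ and $y^2\le2(\cosh y-1)$, the right side of (9) is at most $\frac12(\sqrt{2\Psi}+2\Psi)^{1/2}$. This is at most $\gamma/2$ when $\Psi<\epsilon$. The two uniform mixtures of a configuration in $\mathcal K$ are thus within $\gamma$ in TV. If the configuration also lay in $\mathcal C_{\mathbf i,\mathbf j}$, then (8) would give $r(G)\ge3r(G)/2$, which is impossible because $0<r(G)<\infty$. ∎

For Theorem 2 we use sample splitting. By sufficiency and randomization, a Gaussian observation can be split into independent observations whose precisions sum to at most its own. An observation of $x$ with precision $L$ can also be converted to a path $(tx+W_t)_{t\le L}$, where $W$ is Brownian motion.

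We also need to reuse data for many sequentially chosen queries. The proof of the next lemma combines the description-length argument of Dwork et al. [6] with mistake-driven corrections in the style of Hardt and Rothblum [8].

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $q\ge2$, $\kappa>0$ and $L\ge C_0\kappa^{-2}\log^4q$. From an observation of $x$ with precision $L$, one can successively answer unit-vector queries $u_1,\dots,u_q$ by numbers $y_1,\dots,y_q$ so that*
$$
E\max_t\big(|y_t-\langle u_t,x\rangle|-\kappa\big)_+\le\kappa/q\quad\text{for every }x.
$$
*Each query may depend on earlier answers and on randomness independent of the answering procedure and its observation.*

**Proof.** Put $\lambda=\log(4q)$, $H=\lceil2\log_2q\rceil+1$ and $\sigma^2=1/(12\lambda)$. Rescale so that $\kappa=3H+3$. For large $C_0$ we then have $L\ge H/\sigma^2$, so we can form independent copies $Y_l=x+\sigma Z_l$, $1\le l\le H$.

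Let $[\cdot]$ denote rounding to a nearest integer. For a query $u$, set $b_1=[\langle u,Y_1\rangle]$. Each level $l\ge2$ maintains a vector $c_l$, initially zero and retained between queries. In the order $l=2,\dots,H$, consider the discrepancy
$$
\langle u,Y_l\rangle-b_{l-1}-\langle u,c_l\rangle.\tag{10}
$$
While its absolute value exceeds $3l$, add $\pm u$ to $c_l$, with the sign of the discrepancy. Then set $b_l=b_{l-1}+\langle u,c_l\rangle$. The answer is $b_H$. At every level, $|b_l-\langle u,Y_l\rangle|\le3l$.

Define the *record* of a level as a vector in $\mathbb Z^q$. For $l\ge2$ it lists the signed number of updates at each query. For $l=1$ it lists $b_1-[\langle u_t,x\rangle]$. Let $M_l$ be its $\ell_1$ norm, and put
$$
K=\{z:|\langle u_t,z\rangle|\le1\text{ for all }t\},\qquad\Delta_l=\operatorname{dist}(\sigma Z_l,K).
$$

Condition on all randomness except $Z_l$. Each possible record of level $l$ allows the interaction to be replayed without $Z_l$, and so determines a fixed set $K$. This set contains $\sigma Z_l$ with probability at least $1-2qe^{-6\lambda}\ge1/2$. By Gaussian isoperimetry [13], its distance from $\sigma Z_l$ exceeds $\sigma y$ with probability at most $\frac12e^{-y^2/2}$.

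There are at most $(2q)^j$ records of norm $j$. A union bound over records and levels gives a random variable $\zeta\ge0$ such that
$$
6\Delta_l^2\le M_l+\zeta/\lambda\quad\text{for all }l,\qquad P(\zeta>y)\le He^{-y}.\tag{11}
$$

For $l\ge2$ write $Y_l-Y_{l-1}=c^*+z$, with $z\in2K$ and $\|c^*\|\le\Delta_l+\Delta_{l-1}$. The discrepancy (10) differs from $\langle u,c^*-c_l\rangle$ by at most $2+3(l-1)=3l-1$. Each update therefore decreases $\|c^*-c_l\|^2$ by at least one. It follows that $M_l\le2\Delta_l^2+2\Delta_{l-1}^2$, and (11) gives
$$
\Delta_l^2\le\tfrac12\Delta_{l-1}^2+\zeta/(4\lambda).
$$
At the first level, $M_1\le q(2+\Delta_1)\le2q+q^2/8+2\Delta_1^2$, so $\Delta_1^2\le q^2+\zeta/(4\lambda)$. Hence $\Delta_H^2\le1+\zeta/(2\lambda)$.

Every answer thus has error at most
$$
3H+1+\Delta_H\le\kappa-1+\zeta/(4\lambda).
$$
By (11), the expected excess over $\kappa$ is at most $He^{-4\lambda}/(4\lambda)\le\kappa/q$. ∎

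**Proof of Theorem 2.** The two terms of the lower bound follow from Theorem 3 and from Theorem 4, the latter with the largest $\rho$ such that $2^{w^{10}\rho^4}+1\le k$. In the cases these theorems omit, the corresponding term is bounded and $\mu\ge1$ suffices.

For the upper bound, translate the common point to zero, write $r=r(G)$, and put
$$
M=\Big\lfloor\tfrac14\min\big(m,\exp\{(\log k)^{1/6}\}\big)\Big\rfloor.
$$
Define $\theta>0$ by $\cosh\theta=1+\epsilon/2$. Let $\beta\le\alpha/14$ be a small constant, specified below. By (2), we may assume that $M$ exceeds any given constant depending on $\alpha$ and $\beta$.

Take $\Pi$ from Section 3.1, which has rank at most $N$. Set
$$
R=\tfrac12\log M,\qquad L=\frac{6\log k}{\beta^2R},\qquad s=\Big\lceil\frac{2R}\theta\Big\rceil,\qquad\kappa=\frac\theta{16\sqrt R},
$$
$$
Q=\lceil M^3\log k\rceil,\qquad q=M^3sQ.
$$
For large $M$ we have $s\le M$. Then $C_0\kappa^{-2}\log^4q$ is at most an absolute constant times $\theta^{-2}(\log k)^{5/6}$, whereas $L\ge12\beta^{-2}(\log k)^{5/6}$. Fix $\beta$ small enough that Lemma 3 applies.

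Consider any finitely supported prior on pairs $(J,f)$ with $f\in F_J$, and put $X=\Pi f$. We shall estimate $Tf$ within $Cr$, with Bayes error probability at most $7\beta$, from an observation of $X$ with precision $3L$. All vectors observed or queried below lie in the range of $\Pi$.

The plan is to reveal data until suitable points of the different sets are nearly orthogonal about a common center. Using an entropy budget to remove correlations by conditioning is an idea found in [7,17].

*Step 1: revealing the data.* Split the observation into three independent parts:

- a copy with precision one, which is revealed at once;
- a Brownian path of length $L$;
- a copy with precision $L$, which is reserved for Lemma 3.

Divide the path into $sQ$ pieces of length $\tau=L/(sQ)$.

In round $t$, reveal the $t$th piece up to an independent uniformly chosen time. Let $\mathcal U_t$ be everything revealed so far, and let $\pi_t$ be the law of $J$ given $\mathcal U_t$. Define
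$$
f_{t,i}=E(f\mid\mathcal U_t,J=i)\in F_i,\qquad z_t=E(X\mid\mathcal U_t),\qquad v_{t,i}=\Pi f_{t,i}-z_t.
$$
If $\pi_t(i)=0$, take $f_{t,i}=0$. Write $v_{t,i}=\|v_{t,i}\|u_{t,i}$ with $u_{t,i}$ a unit vector.

Draw $M^3$ independent indices from $\pi_t$, and submit their vectors $u_{t,i}$ as queries. Reveal the indices, the answers and the rest of the piece.

Let $\mathcal V$ be the information at the start of round $t$, and let $S$ be the increments of the whole $t$th piece. The noise in $S$ is independent of $(J,f,\mathcal V)$. Duncan's formula [5] states that mutual information in this channel is half the integrated filtering mean squared error. Applying it with and without conditioning on $J$ gives
$$
I(J;S\mid\mathcal V)=I(X;S\mid\mathcal V)-I(X;S\mid\mathcal V,J)=\tfrac\tau2E\|v_{t,J}\|^2.
$$
These quantities sum to at most $\log k$. The average of $E\|v_{t,J}\|^2$ over all rounds is therefore at most $2\log k/L=\beta^2R/3$.

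Group the rounds into $Q$ consecutive groups of $s$. By Markov's inequality, there is a nonrandom group in which this average is at most $\beta^2R$ and the conditional entropy of $J$ decreases by at most $3\log k/Q$. Renumber its rounds $1,\dots,s$, and put $\mathcal U=\mathcal U_s$ and $\pi=\pi_s$. Pinsker's inequality gives
$$
E\,\mathrm{TV}(\pi,\pi_t)\le2M^{-3/2},\qquad t\le s.\tag{12}
$$

Let $\bar f_i\in F_i$, $\bar z$ and $\bar v_i=\Pi\bar f_i-\bar z$ be the averages over this group. They are $\mathcal U$-measurable. Call $i$ *light* if $s^{-1}\sum_t\|v_{t,i}\|^2\le R$. Then $P(J\text{ is not light})\le\beta^2$.

*Step 2: near orthogonality.* Given $\mathcal U$, draw $J'$ from $\pi$ independently of $J$. Fix $t'<t\le s$. Let $D$ be the maximal excess error in Lemma 3, so that $ED\le\kappa/q$.

Each query $u$ of round $t'$ and its answer are $\mathcal U_t$-measurable. Consequently
$$
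|\langle v_{t,J},u\rangle|\le2\kappa+E(D\mid\mathcal U_t,J)+E(D\mid\mathcal U_t).
$$
With probability at least $1-2/q$, this is at most $3\kappa$ for all those queries simultaneously.

To pass from the sampled indices to $\pi_{t'}$, put $\phi(y)=(|y|-3\kappa)_+/\kappa$ and
$$
\Xi=\sup_{\|x\|^2\le sR}\Big\{\sum_i\pi_{t'}(i)\,\phi(\langle x,u_{t',i}\rangle)-M^{-3}\sum_u\phi(\langle x,u\rangle)\Big\}\ge0.
$$
The second sum runs over the queries of round $t'$. Symmetrization and the contraction inequality [13], applied given $\mathcal U_{t'}$, yield $E\Xi\le2\sqrt{sR}/(\kappa M^{3/2})$.

Suppose that $J$ is light and the bound $3\kappa$ holds. Then $x=v_{t,J}$ is allowed in the supremum and the second sum vanishes. Hence $\pi_{t'}\{i:|\langle v_{t,J},u_{t',i}\rangle|>4\kappa\}\le\Xi$. Using (12),
$$
P\big(J\text{ light},\ |\langle v_{t,J},u_{t',J'}\rangle|>4\kappa\big)\le\delta:=\frac2q+\frac{2\sqrt{sR}/\kappa+2}{M^{3/2}}.
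$$
The same bound holds with $J$ and $J'$ exchanged, since they are exchangeable given $\mathcal U$. For large $M$, $s^2\delta\le\beta/M$.

Expand $\langle\bar v_J,\bar v_{J'}\rangle$ into terms from equal rounds and terms from different rounds. Outside an event of probability $\beta/M$, if both indices are light, then
$$
|\langle\bar v_J,\bar v_{J'}\rangle|\le R/s+8\kappa\sqrt R\le\theta.
$$
By Markov's inequality, with probability at least $1-2\beta$ the data $\mathcal U$ satisfy
$$
\pi\{i\text{ not light}\}\le\beta,\qquad(\pi\otimes\pi)\{i,j\text{ light},\ |\langle\bar v_i,\bar v_j\rangle|>\theta\}\le1/M.\tag{13}
$$

*Step 3: concentration of the functional.* Let $t_-$ and $t_+$ be lower and upper $2\beta$-quantiles of $T\bar f_i$ under $\pi$. We claim that (13) implies $t_+-t_-<3r$.

Suppose otherwise. The light indices with $T\bar f_i\le t_-$ have mass at least $\beta$. Draw $M$ indices independently from $\pi$ conditioned on this set. Light indices satisfy $\cosh\langle\bar v_i,\bar v_j\rangle\le e^R=\sqrt M$. Treating diagonal and exceptional pairs separately gives, for large $M$,
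$$
E\,\Psi(\bar v_{i_1},\dots,\bar v_{i_M})\le\frac\epsilon2+\sqrt M\Big(\frac1M+\frac1{\beta^2M}\Big)<\epsilon.
$$
Some choice of indices therefore has $\Psi<\epsilon$. The same argument applies to the light indices with $T\bar f_j\ge t_+$. Together they give a configuration in some $\mathcal C_{\mathbf i,\mathbf j}$ whose projection lies in $\mathcal K$, with center $\bar z$. This contradicts (4) and proves the claim.

It follows that $P(|t_--T\bar f_J|>3r)\le6\beta$.

Finally, $\hat T_J$ computed from the first copy is $(\mathcal U_t,J)$-measurable. Conditional expectation minimizes mean squared error, so (3) gives $E(Tf_{t,J}-Tf)^2\le Cr^2$. By convexity the same bound holds for $T\bar f_J$. Chebyshev's inequality now yields, with a larger constant,
$$
P(|t_--Tf|>Cr)\le7\beta\le\alpha/2.
$$

*Step 4: removing the prior.* We use the following form of the minimax theorem [12, Chapter 2]. For a dominated model, a compact metric action space and a bounded loss that is lower semicontinuous in the action, the minimax risk over randomized rules is the supremum of the Bayes risks over finitely supported priors.

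Apply it with actions in $[-\infty,\infty]$ and loss $1\{|a-Tf|>Cr\}$, replacing infinite estimates by zero. We obtain an estimator $\tilde T$, based on an observation of $\Pi f$ with precision $3L$, whose error exceeds $Cr$ with probability at most $\alpha$ throughout $G$.

Every $F_i$ contains zero, so $f/\sqrt{3L}\in G$ whenever $f\in G$. The estimator $\sqrt{3L}\,\tilde T(\Pi Y/\sqrt{3L})$ therefore shows that
$$
r_N(G)\le C\sqrt L\,r\le C\sqrt{\log k/\log M}\;r.
$$
This is the stated upper bound. ∎

**Proof of Theorem 3.** Write $Y=(Y^{(1)},Y^{(2)},Y^{(3)})$, and let $\hat S=\{b:|Y_b^{(1)}|>\lambda\}$. Define an estimator as follows.

- If $|\hat S|\le1$, use $\sum_{b\in\hat S}Y_b^{(2)}$.
- Otherwise $\Lambda=\bigcap_{b\in\hat S}S_b$ has fewer than $\ell$ elements. Use the entry of largest absolute value among $Y_i^{(3)}$, $i\in\Lambda$, or zero if $\Lambda$ is empty.

With probability at least $1-\alpha/2$, all noise entries in the first block are at most $\lambda$ in absolute value. Then $\hat S\subset\operatorname{supp}x$ and $\sum_{b\notin\hat S}|x_b|\le1$.

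At most $\ell$ further entries are examined, and their noise is independent of $\hat S$. With probability at least $1-\alpha/2$, it is bounded in absolute value by $u=\sqrt{2\log(4\ell/\alpha)}$.

Assume both events. On $F_0$ the error is at most $u$. On $F_i$ with $|\hat S|\le1$ it is at most $1+u$. On $F_i$ with $|\hat S|\ge2$ we have $i\in\Lambda$. In that case either entry $i$ is selected, or $|Tf|\le2u$ and the estimate has absolute value at most $u$. Thus $r(G)\le1+3u\le C\sqrt{\log m}$.

Now let $\Pi$ have rank at most $N$. For large $k$, $|\mathcal P|=p^\ell\ge k^{4m/3}\ge Nk^{2/3}$. Since $\sum_b\|\Pi(0,e_b,0)\|^2\le N$, some $b$ satisfies $\|\Pi(0,e_b,0)\|\le k^{-1/3}$.

Put $a=\sqrt{\log(1+\gamma^2p)}$. Compare $(\Gamma ae_b,0,0)\in F_0$ with the uniform prior on the points
$$
(\Gamma ae_b,ae_b,ae_i)\in F_i,\qquad i\in S_b.
$$
Deleting the middle block of these means changes the law of $\Pi Y$ by at most $ak^{-1/3}\le\gamma/2$ in TV. By (9), the remaining distance is at most $\frac12\sqrt{(e^{a^2}-1)/p}=\gamma/2$. Hence (8) gives $r_N(G)\ge a/2\ge c\sqrt{\log k}$. ∎

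**Proof of Lemma 2.** Put $p=w_l^8\rho^4$. For each of the $D_l+D_{l+1}$ coordinates $e$, choose $(i_e,j_e)$ independently and uniformly from $\{1,\dots,p\}^2$. Given these pairs, define coordinate $e$ of $(\xi,\xi')$ to be $z_{i_e}z'_{j_e}$, where $z,z'$ are independent and uniform on $\{\pm1\}^p$. We show that some choice of pairs works.

Write $\bar z,\bar z'$ for coordinate averages. By Hoeffding's inequality, except with probability $4\cdot4^pe^{-2p}$, the average of $z_{i_e}z'_{j_e}$ over each block is within $2/w_l$ of $\bar z\bar z'$, simultaneously for all $z,z'$.

Any point of $K_l$ is the mean of a distribution on the support. Its normalized squared norm on a block is the expected block average of the coordinatewise product of two independent draws. The support is closed under such products, so (a) follows.

For (b) we use a second moment calculation of the kind familiar for planted graph models [15]. The density of $N(bx,1)$, $x=\pm1$, relative to the equal mixture of $N(b,1)$ and $N(-b,1)$ is $1+x\tanh(by)$. Under that mixture, $\tanh(by)$ has mean zero and second moment at most $b^2(1+b^2)$.

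Denote this second moment by $\kappa_l$ when $b=\rho a_l$. Then $\kappa_l\le2w_l^{-4}$, and
$$
\vartheta:=(\kappa_lD_l+\kappa_{l+1}D_{l+1})/p\le130/w_l^2.
$$
Averaged over the pairs, the second moment of the likelihood ratio in (b) is
$$
E\big[(1+\kappa_l\bar z\bar z')^{D_l}(1+\kappa_{l+1}\bar z\bar z')^{D_{l+1}}\big]\le Ee^{\vartheta p\bar z\bar z'}\le Ee^{\vartheta^2p\bar z^2/2}\le(1-\vartheta^2)^{-1/2}\le1+\vartheta^2.
$$
The expected TV distance is thus at most $\vartheta/2$, and (b) fails with probability at most $65/w_l$. The two failure probabilities sum to less than one. ∎

**Proof of Theorem 4.** Let $\hat t$ be the first coordinate of $Y$ divided by $w$. Let $Y_l$ be the block with mean $ta_lx_l$ in (7). Define
$$
U=\sum_{l=0}^h(-1)^l\frac{\|Y_l\|^2-D_l}{a_l^2D_l},\qquad\hat T=\hat t\,1\{U>\hat t^2/2\}.
$$
Except with probability $100/w^2$, we have $|\hat t-t|\le1/10$. If $t\le1$, this already implies $|\hat T-Tf|<2$.

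Suppose $t\ge1$. By (6), $|EU-\chi t^2|\le t^2/10$. Since $a_l^2D_l\ge a_l^4D_l=w_l^2$,
$$
\operatorname{Var}U\le\sum_l\Big(\frac2{a_l^4D_l}+\frac{4t^2}{a_l^2D_l}\Big)\le\frac{8t^2}{w^2}.
$$
Hence $|U-\chi t^2|\le t^2/5$ except with probability $800/w^2$. On both events the indicator equals $\chi$ and the error is at most $1/10$. Since $900/w^2\le\alpha$, we have $r(G)\le2$.

For the lower bound fix $t=\rho$. Under the first prior, $\sigma$ is uniform and the links of $A_\sigma$ are independent, with the laws of Lemma 2. Under the second prior, the links of $B$ are drawn in the same way.

Define two reference laws. Under $P_1$ the first coordinate is $N(w\rho,1)$, the blocks have law $\nu_0\otimes\dots\otimes\nu_h$, and the last coordinate is $N(0,1)$, all independently. The law $P_0$ is obtained by replacing $\nu_h$ with $N(0,I)$. By Lemma 2(b), the TV distances of the two mixtures from $P_1$ and $P_0$, respectively, sum to at most $\sum_l1/w_l+1/w\le3/w$.

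Under $P_0$ the data are $g+Z$ for a random vector $g$. Under $P_1$ they are $g+v+Z$, where $v$ is independent of $g$, is supported on block $h$, and has independent symmetric entries $\pm w_h^{-2}$ there.

Consider $N$ sequentially chosen linear statistics. By Gram–Schmidt we may take their directions $u_1,\dots,u_N$ to be orthonormal. Given $g$ and $v$, the Kullback–Leibler divergence of the transcript under mean $g$ from that under mean $g+v$ is
$$
\tfrac12E_g\sum_{j\le N}\langle u_j,v\rangle^2.
$$
Under mean $g$ the directions do not depend on $v$, so the average divergence is at most $N/(2w_h^4)$. By convexity and Pinsker's inequality, the transcripts under $P_0$ and $P_1$ are within $\sqrt N/w_h^2\le1/w$ in TV.

The two priors therefore give transcripts within $4/w\le\gamma$ in TV. Their values of $T$ are $\rho$ and $0$, and (8) completes the proof. ∎
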